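# When Does the Global Null Maximise the Familywise Error Rate of a Group Sequential Crossover Trial? A Characterisation for Mixed Models with Known Covariance

Claude

*Autonomous unpublished manuscript*

**Running Head:** Dropping Treatments in Linear Mixed Models.

**Abstract:** Stopping boundaries for multi-arm trials are usually calibrated under the global null hypothesis. For crossover trials, this has been shown to give strong control of the familywise error rate when blocks are complete, periods are balanced and there is no carryover. We determine when it does so in any normal linear mixed model with known covariance. The global null is least favourable for every choice of treatment-specific boundaries if and only if dropping a treatment leaves unchanged every covariance involving a remaining treatment's estimate. When stages are independent and have their own nuisance parameters, we solve this condition, under an irreducibility assumption, in terms of Schur complements. Using random spanning forests, we then show that every period-balanced design with at most $p$ periods, in the random intercept model without carryover, has a continuation satisfying it. The continuation allows fractional group sizes and group-specific period effects, and uses each remaining treatment at most $p/(p-1)$ times as often as before. Without the condition, the familywise error rate can approach one as the number of treatments grows, even with common boundaries. The TOMADO trial is used as an illustration.

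## 1. INTRODUCTION

Multi-arm multi-stage trials save resources by dropping treatments at interim analyses. Their boundaries are normally chosen to give a familywise error rate of $\alpha$ when all treatment effects are zero. For parallel groups with fixed arm-wise sample sizes, Magirr et al. (2012) proved that this controls the error rate under every other configuration.

Grayling et al. (2017) extended this result to crossover trials analysed with a linear mixed model. They required each patient to receive every remaining treatment, in period-balanced sequences without carryover. Their key step was to show that dropping a treatment does not then alter the covariances of the remaining estimates. However, patients often cannot receive every treatment, and the model may need to include carryover. Each estimate then borrows from other treatments, in a way that depends on which have been dropped.

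Several warnings about this situation are available. Data-dependent sample sizes can inflate error rates (Proschan and Hunsberger, 1995; Graf et al., 2014), and the error of an adaptive least squares estimate can grow with the number of parameters (Lin et al., 2023). Calibration under the global null can fail for particular selection and monitoring rules (Posch et al., 2011; Kojima et al., 2026). Combination tests and the conditional error principle restore control by replacing the usual analysis (Bauer and Kieser, 1999; Lehmacher and Wassmer, 1999; Müller and Schäfer, 2001). To our knowledge, the designs for which the usual analysis remains valid have not been identified, nor has it been shown that an arbitrary incomplete block design can be continued in such a way.

Here we address both questions, taking the covariance of the responses as known. We prove that the covariance property found by Grayling et al. (2017) is sufficient in any normal linear model, and necessary if boundaries may differ between treatments. We then construct trials with this property from any period-balanced block design without carryover. Finally, we show how large the error rate can be when the property fails, bound what other exact tests can achieve, and revisit the TOMADO trial (Quinnell et al., 2014).

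## 2. METHODS

### 2.1. Notation, Hypotheses and Analysis

The trial compares $K\ge2$ experimental treatments with a control, labelled 0, in at most $L\ge 2$ stages. The effects relative to control are $\tau=(\tau_1,\dots,\tau_K)^T$, and we test $H_{0d}:\tau_d\le0$. Write $u_d$ for the $d$th unit vector, $\delta_{gd}$ for the Kronecker delta, and $\bar\Phi=1-\Phi$.

A *path* is a vector $\omega\in\{1,\dots,L\}^K$, where $\omega_d$ is the analysis at which treatment $d$ is dropped. The experimental treatments present in stage $l$ are $A_l=\{d:\omega_d\ge l\}$.

For each fixed path, the data available at analysis $l$ follow a model
$$Y_l^\omega\sim N(X_l^\omega\tau+W_l^\omega\eta,\ \Sigma_l^\omega).$$
The nuisance parameter $\eta$ may contain period, carryover or covariate effects. We assume that

- $\Sigma_l^\omega$ is known and nonsingular;
- $Y_l^\omega$ is a subvector of $Y_{l+1}^\omega$, and its model depends on $\omega$ only through $A_1,\dots,A_l$;
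- $\tau$ is estimable at the first analysis;
- given the past, new responses in the sequential trial have the same distribution as on the corresponding fixed path.

Let $\hat\tau_l$ be the generalised least squares estimate, and $G_l^\omega$ its covariance matrix on the fixed path $\omega$. We write $G_l$ when nothing has been dropped. The test statistics are
$$Z_{dl}=\hat\tau_{dl}\,/\,G_l^\omega(d,d)^{1/2}.$$
A best linear unbiased estimate is uncorrelated with every linear unbiased estimate of zero. Hence, on a fixed path (Jennison and Turnbull, 1997),
$$\operatorname{cov}(\hat\tau_m,\hat\tau_l)=G_l^\omega\qquad(m\le l).\tag{2.1}$$

Boundaries satisfy $-\infty\le f_{dl}\le e_{dl}\le\infty$ and $f_{dL}=e_{dL}$. A treatment still present is dropped without rejection if $Z_{dl}<f_{dl}$, is dropped with $H_{0d}$ rejected if $Z_{dl}\ge e_{dl}$, and continues otherwise. The boundaries are *common* if they do not depend on $d$.

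By the last assumption above, the probability of following $\omega$ with given conclusions is the fixed-path probability of the corresponding inequalities on $(Z_{dl}:l\le\omega_d)$. We denote the familywise error rate by $R(\tau)$.

### 2.2. Familywise Error Rate Control

Call a design *invariant* if
$$G_l^\omega u_d=G_lu_d\qquad\text{for all }\omega,\ l\text{ and }d\in A_l.\tag{2.2}$$
Thus dropping changes neither the variance of a remaining estimate nor its covariance with any other treatment's estimate. Theorem 2.1 of Grayling et al. (2017) shows that their designs are invariant.

**Theorem 2.1.** *Fix any $\alpha\in(0,1)$. In the model of Section 2.1, with boundaries allowed to differ between treatments, the following are equivalent.*

1. *The design is invariant.*
2. *For all boundaries and all $\tau$, $R(\tau)\le R(0)$.*
3. *All finite boundaries with $R(0)=\alpha$ satisfy $\sup_\tau R(\tau)\le\alpha$.*

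*If the design is not invariant, then (3) fails at some $\tau$ with only one non-zero entry.*

*Proof.* Suppose (1) holds. Let $(\zeta_{dl})$ be distributed as the test statistics when $\tau=0$ and nothing is dropped. By (2.1) and (2.2), on every path the vector $(Z_{dl}:l\le\omega_d)$ is distributed as the corresponding part of the array
$$\zeta_{dl}+\tau_d\,G_l(d,d)^{-1/2}.$$
The trial's conclusions are therefore distributed as those obtained by applying each treatment's boundaries to its own row of this array.

We now compare realisations, as in Magirr et al. (2012). If a row leads to rejection, then any larger row also does, at the same analysis or earlier. So whenever a row with $\tau_d\le0$ leads to rejection, the row $(\zeta_{dl})_l$ does too. This proves (2), which clearly implies (3).

Now suppose that (2.2) fails for some $\omega$, $l$ and $d$. Replace every entry of $\omega$ above $l$ by $l$, which leaves $G_l^\omega$ unchanged. Raising the other entries to $l$ one at a time leads to the matrix $G_l$, so at some step the $d$th column changes. We thus obtain two paths $\omega,\omega'$ such that

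- $\omega_d=\omega'_d=l$;
- they differ only for one treatment $b$, with $\omega_b=m<l=\omega'_b$;
- $G_l^\omega u_d\ne G_l^{\omega'}u_d$.

Let $Z$ and $Z'$ denote $Z_{dl}$ on these paths. Put $v=G_l^\omega u_d/G_l^\omega(d,d)^{1/2}$, and define $v'$ likewise. Since $G_l^\omega u_d=v_dv$, there is a treatment $a$ with $v_a\ne v'_a$.

The statistics $U=Z_{bm}$ and $V=Z_{a1}$ are shared by the two paths. By (2.1), $V$ has different correlations with $Z$ and $Z'$. If $a=b$, so does $U$.

Start with infinite boundaries that force the path $\omega'$ without any rejection, and make three changes.

- Set $f_{bm}=x$.
- Set $f_{dl}=e_{dl}=c$.
- If $a\ne b$, set $e_{a1}=y$ for a finite $y$ with $\bar\Phi(y)<\alpha$, and also set $f_{a1}=y$ if $\omega_a=1$. If $a=b$, make no change and put $y=\infty$.

Then $R(0)$ equals
$$r(x,c)=\operatorname{pr}(V\ge y)+\operatorname{pr}(V<y,\,U<x,\,Z\ge c)+\operatorname{pr}(V<y,\,U\ge x,\,Z'\ge c).$$
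The hypothesis $H_{0b}$ is never rejected, and $\tau_b$ affects only the means of treatment $b$'s statistics. So, with $s$ the standard deviation of $\hat\tau_{bm}$,
$$R(\tau_bu_b)=r(x-\tau_b/s,\,c).\tag{2.3}$$

At finite arguments, the standard bivariate normal distribution function is strictly increasing in the correlation, since its derivative is the density (Plackett, 1954). If $a=b$, this gives, for finite $x$,
$$r(x,c)-r(-\infty,c)=\operatorname{pr}(U<x,Z\ge c)-\operatorname{pr}(U<x,Z'\ge c)\ne0.$$
If $a\ne b$, it gives
$$r(\infty,c)-r(-\infty,c)=\operatorname{pr}(V<y,Z\ge c)-\operatorname{pr}(V<y,Z'\ge c)\ne0.$$
In both cases $\inf_xr(x,c)<\sup_xr(x,c)$ for every finite $c$.

Both extremes are continuous in $c$, because $r$ is Lipschitz in $c$ uniformly in $x$. Both tend to 1 as $c\to-\infty$, and to $\bar\Phi(y)<\alpha$ as $c\to\infty$. Choose $c$ so that their average is $\alpha$. There are then finite $x_-,x_+$ with
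$$r(x_-,c)<\alpha<r(x_+,c).$$

Finally, replace the infinite boundaries by $\pm M$. As $M\to\infty$, the resulting change in the error rate tends to zero, uniformly for bounded $x$ and $\tau_b$. For large $M$, continuity therefore gives an $x$ between $x_-$ and $x_+$ with $R(0)=\alpha$. By (2.3), taking $\tau_b=s(x-x_+)$ gives an error rate of $r(x_+,c)+o(1)>\alpha$. Hence (3) fails. ∎

We next solve (2.2). Say that the stages are *separate* if they involve independent responses, have their own nuisance parameters, and each permit estimation of all effects still present. Stage $l$ then yields an estimate $T_l$ of $\tau_{A_l}$, with a nonsingular information matrix $C_l^\omega$. Padding with zeros where needed,
$$(G_l^\omega)^{-1}=\sum_{m\le l}C_m^\omega,\qquad \hat\tau_l=G_l^\omega\sum_{m\le l}C_m^\omega T_m.\tag{2.4}$$
Write $G=G_1$, and let $G_{AA}$ be its submatrix for a set $A$ of treatments. We call $G$ *irreducible* if the treatments cannot be split into two sets with mutually uncorrelated first-stage estimates.

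**Theorem 2.2.** *Suppose the stages are separate. The design is invariant if there are positive constants $w_1=1,w_2,\dots,w_L$ such that, on every path,*
$$C_l^\omega=w_l\,(G_{A_lA_l})^{-1}.\tag{2.5}$$
*If $G$ is irreducible, (2.5) is also necessary.*

*Under (2.5), efficacy boundaries giving $R(0)=\alpha$ without futility stopping retain strong control when treatments are also dropped by any rule based on the past data.*

*Proof.* See Appendix B.

The matrix $(G_{AA})^{-1}$ is the Schur complement obtained by eliminating the dropped treatments from the first-stage information matrix. So later stages must reproduce the indirect comparisons that the dropped treatments used to supply.

### 2.3. Construction of Invariant Designs

It is not clear that any allocation of the remaining treatments has the information matrix (2.5), or that such an allocation would save resources. We now show that one exists, at close to the remaining treatments' share of the original cost.

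Divide the patients of a stage into *groups*. Within a group, all sequences have the same length, at most $p\ge2$, and each treatment is given equally often in every period. Sequences may omit or repeat treatments, and replication may be unequal. For patient $i$ of group $g$ in period $j$, let
$$y_{gij}=\pi_{gj}+\tau_{d[g,i,j]}+s_{gi}+\epsilon_{gij},\tag{2.6}$$
with $\tau_0=0$ and independent $s_{gi}\sim N(0,\sigma_b^2)$ and $\epsilon_{gij}\sim N(0,\sigma_e^2)$. Each group has its own period effects. Put $\gamma=\sigma_e^2/\sigma_b^2$, and let $\gamma=0$ denote fixed patient effects.

**Theorem 2.3.** *Let the first stage be any such design in which $\tau$ is estimable. For every non-empty set $A$ of experimental treatments there is a design of the same kind on $A\cup\{0\}$, with real-valued group sizes, such that*

1. *its information matrix is exactly $(G_{AA})^{-1}$;*
2. *each treatment in $A\cup\{0\}$ is given at most $p/(p-1)$ times as often as in the first stage;*
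3. *if $\gamma=0$, it uses no more patients than the first stage.*

*If sequences longer than $p$ are allowed, the factor in (2) can be replaced by 1, and (3) holds for every $\gamma$. The group sizes are rational whenever $\gamma$ is.*

*Proof.* See Appendix B.

The construction deletes the dropped treatments from the original sequences and merges what remains along the trees of a random spanning forest. Each tree becomes a group whose patients all receive the same list of treatments, in cyclically shifted orders.

Scaling these designs by $w_l$ gives an invariant trial, so Theorem 2.1 applies to its ordinary mixed model analysis. If $\gamma$ and the $w_l$ are rational, a suitable multiple of the whole trial has whole numbers of patients on every sequence.

A related classical problem is to find block designs that remain balanced when a treatment is simply deleted (Hedayat and John, 1974). That requires special combinatorial structure, whereas rearranging the remaining observations requires none.

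### 2.4. Designs That Are Not Invariant

Theorem 2.1 uses treatment-specific boundaries and does not quantify the inflation. Our next result does so for common boundaries.

Call a design *balanced* if, for every $d\in A_l$ and every experimental treatment $g$,
$$G_l^\omega(g,d)=\frac{1+\delta_{gd}}{2I_l^\omega},$$
where the information $I_l^\omega$ depends only on $|A_1|,\dots,|A_l|$. A balanced design is invariant exactly when its information does not depend on the path.

**Theorem 2.4.**

1. *Fix $\alpha\in(0,1)$. There are two-stage, two-period trials under model (2.6), with common boundaries and no interim futility stopping, such that $R(0)=\alpha$ and $\sup_\tau R(\tau)\to1$ as $K\to\infty$. Their second stage repeats the first, omitting the groups that contain a dropped treatment.*
2. *Consider a balanced design. Suppose that its information at some analysis $l$ differs according to whether one or all $K$ treatments continue from the first analysis to the $l$th. Then there is a $\kappa>0$ such that, for all sufficiently small $\alpha$, some common boundaries (infinite values being allowed) give $R(0)=\alpha$ and $\sup_\tau R(\tau)\ge\alpha^{1-\kappa}$.*

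*Proof.* See Appendix B.

Part (2) covers balanced incomplete block trials in which patients are reallocated so as to increase the information on the remaining treatments.

One might hope that a different test could use all the information in the mixed model while permitting treatments to be dropped freely. To examine this, fix a treatment $d$ and suppose the stages are separate.

A test of $H_{0d}$ is a family of functions $\varphi^\omega(T_1,\dots,T_L)\in[0,1]$, one for each path with $\omega_d=L$. A test that stops early is included by letting it ignore later data. Call the test *exact* if it rejects with probability $\alpha$ whenever $\tau_d=0$, for all values of the other effects and every rule for dropping the other treatments. Let $i_l^\omega=1/\operatorname{var}(T_{ld})$ be the information on $\tau_d$ from stage $l$ alone, and let $z_\alpha=\bar\Phi^{-1}(\alpha)$.

**Theorem 2.5.** *Suppose the stages are separate. On any fixed path with $\omega_d=L$, the greatest power of an exact test at any $\tau$ with $\tau_d>0$ is*
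$$\Phi\Big\{\tau_d\Big(\sum_{l=1}^L i_l^\omega\Big)^{1/2}-z_\alpha\Big\}.$$
*Suppose also that $G$ is irreducible and nothing is dropped. This power equals that of the fixed-sample mixed model test for every $d$ if and only if the stage-wise information matrices are proportional.*

*Proof.* See Appendix B.

Thus an exact test cannot use information that arises only by linking comparisons made in different stages. The proportionality in (2.5) is needed for full efficiency whichever exact test is chosen. Gutjahr et al. (2011) consider the related problem of matching conditional error rates across nuisance parameters.

## 3. EXAMPLE: TOMADO

TOMADO compared three devices for sleep apnoea-hypopnoea with a control over four periods. We use the variances $\sigma_e^2=6.51$ and $\sigma_b^2=10.12$ reported by Grayling et al. (2017), and consider three two-stage variants.

First, retain Williams designs with 36 patients per stage, but add first-order carryover effects, shared across stages, to the model. Appendix A shows that the design is balanced and gives its information. Table 1 shows that this information now depends on the path. Invariance is therefore lost, and Theorem 2.4(2) applies. It is restored, before rounding, by the group sizes in the last row.

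**Table 1.** Two-stage Williams design analysed with carryover effects.

| Experimental treatments in stage 2 | 3 | 2 | 1 |
|---|---:|---:|---:|
| Final information with 36 patients per stage | 5.03 | 4.79 | 3.99 |
| Second-stage size giving invariance | 36.0 | 39.9 | 72.7 |

Second, suppose patients can attend for only two periods. Share $n$ patients per stage equally among AB/BA groups for all remaining pairs. With $k$ experimental treatments, a stage contributes information $n/(2k\sigma_e^2)$.

Test $H_{01}$ only at the final analysis, with critical value 1.96. Let treatment 3 be certain to be dropped, and let the futility boundary for treatment 2 lie 0.555 above $E(Z_{21})$. Writing $\phi_2$ for the standard bivariate normal density, Plackett's identity gives a type-I error rate of
$$0.025+\int_{1/4}^{1/\sqrt{10}}\phi_2(0.555,1.96;\rho)\,d\rho\approx0.0266.$$
The inflation is modest in this small balanced trial. Recomputing the critical value from the realised design would not remove it, since 1.96 is already correct on each fixed path. Second-stage sizes of $n$, $2n/3$ and $n/3$, for $k=3$, 2 and 1, do remove it.

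Third, consider an unbalanced design with $n$ patients on each of the pairs $\{0,1\}$, $\{1,2\}$, $\{2,3\}$ and $\{3,0\}$. If treatment 2 is dropped, (2.5) is met by replacing its two groups with $n/2$ patients on the new pair $\{1,3\}$. If treatments 2 and 3 are dropped, it is met by $4n/3$ patients on $\{0,1\}$. The stage size falls from $4n$ to $5n/2$ or $4n/3$, and the boundaries need no adjustment.

## 4. DISCUSSION

We have characterised the normal linear mixed model designs in which calibration under the global null gives strong control for all boundaries. The condition concerns only covariance matrices, so it can be checked before the trial without searching over treatment effects. Complete blocks are one way to satisfy it. Theorem 2.3 shows that, under model (2.6), any period-balanced first stage can be continued so as to satisfy it.

Several limitations should be noted. We have assumed known variance components and no patient dropout. The construction does not cover carryover or serial correlation, although Theorem 2.1 does. Its group sizes may be fractional, in which case rounding makes invariance approximate. We do not claim that the factor $p/(p-1)$ is optimal.

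Moreover, a design that is not invariant may still give strong control for particular boundaries. With common boundaries, our general necessity result is limited to the balanced designs of Theorem 2.4(2), and to small $\alpha$. In particular, we have not shown that the first design in Section 3 exceeds a familywise level of 0.05 with conventional boundaries. Such a design would need separate verification over $\tau$, which invariance makes unnecessary.

Finally, invariance rules out using freed resources to increase the information on the remaining treatments. Investigators who want that option will need either such a verification or an adaptive test. Theorem 2.5 gives the most that an exact adaptive test can achieve on any given path.

## APPENDIX A: FURTHER TECHNICAL DETAILS

Consider a Williams design on $r$ treatments, including the control. A patient's responses have inverse covariance $\sigma_e^{-2}(I-\theta_r\mathbf 1\mathbf 1^T)$, where $\theta_r=\sigma_b^2/(\sigma_e^2+r\sigma_b^2)$.

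Give every treatment, including the control, a direct and a carryover parameter. Each treatment occurs equally often in each period, and each ordered pair of distinct treatments occurs equally often in consecutive periods. The information is therefore unchanged by exchanging the control with a remaining treatment $d$.

It follows that the direct and carryover differences between $d$ and 0 are orthogonal to all parameter combinations left fixed by this exchange. After normalising the two differences to unit length, their information matrix per patient is $\sigma_e^{-2}M_r$, where
$$M_r=\begin{pmatrix}1&-1/r\\-1/r&(r-1-\theta_r)/r\end{pmatrix}.$$
If stage $m$ has $n_m$ patients and $r_m$ treatments, put $M=\sum_{m\le l}n_mM_{r_m}$. Then
$$I_l^\omega=\frac{M_{11}-M_{12}^2/M_{22}}{2\sigma_e^2},$$
which gives Table 1. The same orthogonality shows that $\hat\tau_{dl}$ is uncorrelated with $\hat\tau_{gl}-\hat\tau_{dl}/2$ for $g\ne d$. Hence the design is balanced.

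## APPENDIX B: TECHNICAL PROOFS

**Lemma B.1.** *Let $M$ and $N$ be symmetric matrices, with $N$ irreducible. If $Mu_d=\lambda_dNu_d$ for every $d$, then all the $\lambda_d$ are equal.*

*Proof.* Symmetry gives $\lambda_dN(g,d)=\lambda_gN(g,d)$. So $\lambda_d=\lambda_g$ whenever $N(g,d)\ne0$, and irreducibility connects all the indices. ∎

**Proof of Theorem 2.2.** Assume (2.5), and put $t_l=w_1+\dots+w_l$. For $d\in A_l$ and $m\le l$, we have $C_m^\omega Gu_d=w_mu_d$. Summing over $m$ and using (2.4) gives
$$G_l^\omega u_d=\frac{Gu_d}{t_l},\qquad\hat\tau_{dl}=\frac1{t_l}\sum_{m\le l}w_mT_{md}.\tag{B.1}$$
The first identity is invariance.

Under any dropping rule, $T_m$ has conditional distribution $N(\tau_{A_m},G_{A_mA_m}/w_m)$ given the past. Complete it to a $K$-vector by drawing the missing coordinates from their conditional distribution under $N(\tau,G/w_m)$. The completed vectors are independent with these distributions, whatever the rule. By (B.1), a false rejection implies that one of their centred, standardised cumulative statistics reaches its efficacy boundary. That event has probability $\alpha$.

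Conversely, assume invariance and irreducibility. For $l\ge2$, take the path on which nothing is dropped before analysis $l-1$ and only $d$ then continues. On this path
$$(G_{l-1}^{-1}+C_l^\omega)G_lu_d=u_d,$$
and $C_l^\omega$ has only one non-zero entry, in position $(d,d)$. So $G_lu_d$ is a multiple of $G_{l-1}u_d$. By Lemma B.1 and induction, $G_l=G/t_l$ for some positive constants $t_l$, with $t_1=1$.

On any path, invariance now gives $\sum_{m\le l}C_m^\omega Gu_d=t_lu_d$ for $d\in A_l$. Subtracting the same identity for $l-1$ gives $C_l^\omega Gu_d=(t_l-t_{l-1})u_d$. This is (2.5), and $w_l=t_l-t_{l-1}$ is positive because $C_l^\omega$ is positive definite on $A_l$. ∎

For the next proof we need the following form of the all-minors matrix tree theorem (Chaiken, 1982). Consider a finite graph with positive edge weights and Laplacian $\Lambda$, and give each vertex $v$ a weight $k_v\ge0$. For a spanning forest $F$, let $w(F)$ be the product of its edge weights. For a tree $\mathcal T$ of $F$, let $k(\mathcal T)$ be the sum of its vertex weights. Then
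$$\det\{\Lambda+\operatorname{diag}(k)\}=\sum_Fw(F)\prod_{\mathcal T\in F}k(\mathcal T).\tag{B.2}$$
The $(v,v')$ entry of the adjugate is the same sum, restricted to forests in which $v$ and $v'$ share a tree, and with that tree's factor omitted.

The network interpretation of block designs used below is classical (Tjur, 1991), as is the elimination of vertices by Schur complements (see Dörfler and Bullo, 2013). Pilavcı et al. (2021) used averaging over the trees of a random forest to smooth signals on graphs.

**Proof of Theorem 2.3.** Take $\sigma_e^2=1$. For a vector $x$ of treatment effects, with $x_0=0$, the first-stage information is
$$x^TG^{-1}x=\min_{\pi,s}\Big\{\sum_{g,i,j}(x_{d[g,i,j]}+\pi_{gj}+s_{gi})^2+\gamma\sum_{g,i}s_{gi}^2\Big\}.$$
By period balance, $\sum_i(x_{d[g,i,j]}+s_{gi})$ does not depend on $j$. We may therefore take $\pi_{gj}=-\mu_g$ for all $j$. With $b_{gi}=\mu_g-s_{gi}$,
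$$x^TG^{-1}x=\min_{b,\mu}\Big\{\sum_{g,i,j}(x_{d[g,i,j]}-b_{gi})^2+\gamma\sum_{g,i}(b_{gi}-\mu_g)^2\Big\}.\tag{B.3}$$
Minimising also over the effects of the dropped treatments gives the target form
$$Q(x)=x_A^T(G_{AA})^{-1}x_A.$$

Build a graph with one vertex for each patient and each dropped treatment. Join a patient to a dropped treatment with weight equal to the number of times it was received. If $\gamma>0$, add a vertex for each group, joined to each of its patients with weight $\gamma$. Let $\Lambda$ be the Laplacian.

Let $\mathcal O$ be the set of first-stage observations on treatments in $A\cup\{0\}$. For $o\in\mathcal O$, write $v(o)$ for its patient and $x_o$ for the effect of its treatment. Let $k_v$ count the observations in $\mathcal O$ with $v(o)=v$.

Every component of the graph has a vertex with $k_v>0$. Otherwise the effects of its dropped treatments could be shifted without changing (B.3), contradicting estimability. Hence $H=\{\Lambda+\operatorname{diag}(k)\}^{-1}$ exists, and
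$$Q(x)=\min_z\Big\{\sum_{o\in\mathcal O}(x_o-z_{v(o)})^2+z^T\Lambda z\Big\}=\sum_ox_o^2-\sum_{o,o'}x_ox_{o'}H\{v(o),v(o')\}.$$

Choose a spanning forest with probability proportional to its term in (B.2), and let $\mathcal T_v$ be the tree containing $v$. When $k_v>0$, the formula for the adjugate gives
$$H(v,v')=E\big[\mathbb I\{v'\in\mathcal T_v\}/k(\mathcal T_v)\big].$$
Assign each observation in $\mathcal O$ to its patient's tree, and let $\bar x_{\mathcal T}$ be the mean of the $k(\mathcal T)$ values $x_o$ assigned to $\mathcal T$. Substitution yields
$$Q(x)=E\sum_{\mathcal T\in F}\ \sum_{o\in\mathcal T}(x_o-\bar x_{\mathcal T})^2.\tag{B.4}$$

Now consider a group whose patients are divided equally among the cyclic shifts of one list of treatments. It is period-balanced. In (B.3), its minimum is attained by setting $\mu_g$ and every $b_{gi}$ equal to the mean of $x$ over the list. Its information per patient is therefore the centred sum of squares of the list, whatever the value of $\gamma$.

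For each forest $F$ and each of its trees, form such a group with $\operatorname{pr}(F)$ patients, using the treatments of the observations in that tree. Groups have separate period effects, so their information adds. By (B.4), the total is $Q$.

Each observation in $\mathcal O$ belongs to exactly one tree of each forest, so every remaining treatment keeps its original replication. Every tree of a forest with positive probability contains a patient, so the number of patients does not increase. This proves the assertion for sequences of unrestricted length.

It remains to shorten any list of length $q>p$. The centred sum of squares of a uniformly chosen $p$-subset of its entries has expectation $(p-1)/(q-1)$ times that of the full list. So replace each patient on the list by $(q-1)/(p-1)$ patients, shared equally among groups for its $p$-subsets. The information is unchanged, and each entry's replication is multiplied by
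$$\frac{q-1}{p-1}\cdot\frac pq<\frac p{p-1}.$$
This proves (1) and (2).

If $\gamma=0$, a tree with $q>p$ contains $j\ge2$ patients, each of whom is joined to a dropped treatment. Thus $q\le j(p-1)$, and $(q-1)/(p-1)<j$, which proves (3). All the weights used are rational when $\gamma$ is. ∎

**Proof of Theorem 2.4.** 1. Take $\sigma_e^2=1$. The experimental treatments are treatment 1, a treatment $h$, and $J$ further treatments indexed by $i$, so that $K=J+2$. Use AB/BA groups with two patients on each of the pairs $\{0,i\}$, $\{i,h\}$ and $\{0,1\}$, and with $2J$ patients on $\{h,1\}$. The estimated differences within groups are independent, with variances 1 and $1/J$ respectively.

Use the same efficacy boundary $c$ at both analyses. Nothing is dropped before the first rejection, so $R(0)$ is the crossing probability for the design without dropping. We can therefore choose $c$ with $R(0)=\alpha$. Bonferroni's inequality gives $c\le z_{\alpha/(2K)}=O\{(\log J)^{1/2}\}$.

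Set $\tau_1=0$ and $\tau_i=c\,G(i,i)^{1/2}$. Take $\tau_h$ so large that $h$ is dropped at the first analysis with probability tending to one.

Let $a_i$ and $b_i$ be the errors in the first-stage within-group estimates of $\tau_i$ and $\tau_h-\tau_i$. The normal equation for $\tau_i$ gives
$$\hat\tau_{i1}-\tau_i=\tfrac12(a_i-b_i+\varepsilon),\qquad\varepsilon=\hat\tau_{h1}-\tau_h,$$
where $\operatorname{var}(\varepsilon)\le2/J$. So the set of these treatments that continue is $S=\{i:a_i-b_i+\varepsilon<0\}$.

Let $a_i'$ be the second-stage error for the pair $\{0,i\}$. When $h$ is dropped, the route from 0 to $h$ through $i$ has nominal variance $3/2$ if $i\in S$, and 2 otherwise. The inverse-variance combination of these routes has error
$$\frac{\frac23\sum_{i\in S}\{\frac12(a_i+a_i')+b_i\}+\frac12\sum_{i\notin S}(a_i+b_i)}{\frac23|S|+\frac12(J-|S|)}.\tag{B.5}$$

Since $\varepsilon\to0$ in probability, $S$ differs from $\{i:a_i<b_i\}$ in $o_p(J)$ elements. By the Cauchy–Schwarz inequality, replacing one set by the other changes the numerator by $o_p(J)$. Also
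$$E(b_i\mathbb I\{a_i<b_i\})=-E(a_i\mathbb I\{a_i<b_i\})=\frac1{2\sqrt\pi}.$$
By the law of large numbers, the numerator and denominator of (B.5), divided by $J$, converge in probability to $1/(6\sqrt\pi)$ and $7/12$. Their ratio converges to $2/(7\sqrt\pi)$.

Adding the estimate from the pair $\{h,1\}$ gives an estimate of $\tau_1=0$ with the same limit, and nominal variance at most $3/J$. The generalised least squares estimate combines this with the direct comparison $\{0,1\}$, which receives weight $O(1/J)$.

The final statistic for treatment 1 would therefore exceed a positive multiple of $J^{1/2}$, and hence $c$, with probability tending to one. If treatment 1 stops earlier, it has already been rejected. So $R(\tau)\to1$.

2. Let $I(k)$ be the information at analysis $l$ when $k$ treatments continue from the first analysis to the $l$th. Put $\rho_k=\{I_1/I(k)\}^{1/2}\in(0,1]$, so that $\rho_1\ne\rho_K$. Choose $\lambda$, different from every $\rho_k/2$, with
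$$\rho_K/2<\lambda<\rho_1/2\quad\text{if }\rho_1>\rho_K,\qquad\max(\rho_1,\rho_K/2)<\lambda<\rho_K\quad\text{if }\rho_1<\rho_K.$$
For $c\ge1$, use a futility boundary $\lambda c$ at the first analysis, end the trial at analysis $l$ with critical value $c$, and allow no other stopping.

By the choice of $\lambda$, there is an $\epsilon>0$ such that every $k$ satisfies at least one of the following:

- (a) $k\ge2$ and $\rho_k/2\le\lambda-2\epsilon$;
- (b) $k\le K-1$ and $\rho_k/2\ge\lambda+2\epsilon$;
- (c) $\rho_k\le\lambda-2\epsilon$.

Take $\tau=0$, and fix a continuing set $A$ of size $k$ and a treatment $d\in A$. On this path, (2.1) gives
$$Z_{g1}=\tfrac12(1+\delta_{gd})\rho_kZ_{dl}+\xi_g,$$
where $\xi_g$ is centred normal, has variance at most one, and is independent of $Z_{dl}$.

Suppose that $c\le Z_{dl}\le(1+\epsilon)c$. For the trial to select $A$, we then need $|\xi_g|\ge\epsilon c$ for a fixed $g$: a member of $A\setminus\{d\}$ in case (a), a treatment outside $A$ in case (b), and $d$ itself in case (c). The probability of selecting $A$ and rejecting $H_{0d}$ is thus at most
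$$\bar\Phi\{(1+\epsilon)c\}+2\bar\Phi(c)\bar\Phi(\epsilon c)\le e^{-(1+\epsilon^2)c^2/2}.$$
Consequently $R(0)\le K2^Ke^{-(1+\epsilon^2)c^2/2}$.

Now let $\tau_1=0$. Send the other effects to $-\infty$ if $\rho_1>\rho_K$, and to $+\infty$ otherwise. In the limit, $H_{01}$ is rejected with probability $\operatorname{pr}(Z_{11}\ge\lambda c,\,Z_{1l}\ge c)$, where the correlation is $\max(\rho_1,\rho_K)>\lambda$. Conditioning on $Z_{1l}$ shows that this is at least $\bar\Phi(c)/2$.

The rate $R(0)$ is positive and continuous in $c$, and tends to zero. Every small $\alpha$ is therefore attained at some $c$, with $c\to\infty$ as $\alpha\to0$. Comparing the two bounds proves the claim for any positive $\kappa<\epsilon^2/(1+\epsilon^2)$. ∎

**Proof of Theorem 2.5.** Fix $\omega$ and an exact test. Take $\tau_d=0$, and write $\nu$ for the other effects. Let $\omega(l)$ be the path that agrees with $\omega$ for $l$ stages and then retains only treatment $d$. Define $M_0=\alpha$ and
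$$M_l=E\{\varphi^{\omega(l)}\mid T_1,\dots,T_l\}\qquad(l=1,\dots,L).$$
The later stages of $\omega(l)$ involve only $d$ and the control, so the function $M_l$ does not depend on $\nu$. Also $M_L=\varphi^\omega$.

For $1\le l<L$, let $B$ be any event determined by $T_1,\dots,T_l$. Consider the rule that follows $\omega(l+1)$ on $B$ and $\omega(l)$ otherwise. Both this rule and the fixed path $\omega(l)$ reject with probability $\alpha$. Hence $E_\nu\{\mathbb I_B(M_{l+1}-M_l)\}=0$, and so
$$E_\nu(M_{l+1}\mid T_1,\dots,T_l)=M_l\quad\text{almost everywhere}.\tag{B.6}$$
This also holds for $l=0$, by exactness. Applying it to a countable dense set of $\nu$, and using continuity, lets us choose one exceptional null set for all $\nu$.

On the path $\omega$, write $T_l$ as $(S_l,N_l)$. Here $S_l=T_{ld}$, and $N_l$ consists of the other coordinates minus the multiples of $S_l$ that make them uncorrelated with it. All these variables are independent across the two components and across stages, and $S_l\sim N(\tau_d,1/i_l^\omega)$.

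When $\tau_d=0$, the vector $N_l$, if non-empty, is normal with fixed nonsingular covariance and an unrestricted mean. This family is complete. So (B.6) implies that integrating $M_{l+1}$ over $S_{l+1}$ alone gives $M_l$ almost everywhere. Integrating successively over $S_L,\dots,S_1$,
$$E(\varphi^\omega\mid N_1,\dots,N_L)=\alpha\qquad\text{when }\tau_d=0.$$

For almost every value of $(N_1,\dots,N_L)$, then, $\varphi^\omega$ is a level $\alpha$ test based on $S_1,\dots,S_L$. The Neyman–Pearson lemma bounds its conditional power by the stated expression. Averaging over $(N_1,\dots,N_L)$ gives the upper bound.

To attain it, standardise $T_{ld}$ by its standard deviation on whichever path occurs, and combine the results with the fixed weights $(i_l^\omega/\sum_mi_m^\omega)^{1/2}$. This is the inverse normal test of Lehmacher and Wassmer (1999). Its components are independent standard normal variables when $\tau_d=0$, under every rule, so it is exact. It has the stated power on $\omega$.

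Finally, suppose nothing is dropped, and omit $\omega$ from the notation. The two powers agree exactly when $\sum_li_lS_l/\sum_li_l$ has the same variance as $\hat\tau_{dL}$. By uniqueness of the best linear unbiased estimate and (2.4), this means that
$$C_lG_Lu_d=\frac{i_l}{\sum_mi_m}\,u_d\qquad(l=1,\dots,L).$$
If this holds for every $d$, each column of $C_l^{-1}$ is a multiple of the corresponding column of $C_1^{-1}=G$. Lemma B.1 then makes the $C_l$ proportional. Conversely, proportional matrices satisfy the displayed identity. ∎
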